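# Beyond the Median of Means: Sharp Bounds for Bellman Backups with Unknown Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by replacing the median of means in a Bellman backup. Consider $n$ i.i.d. samples with finite but unknown variance $\sigma^2$. An estimate of their mean may be too high by more than $\rho\sigma$ with probability $\delta_+<\frac12$, and too low by more than $\rho\sigma$ with probability $\delta_-<\frac12$. We construct an estimator that meets this requirement whenever $\delta_+\delta_-\ge(1+\rho^2)^{-n}$, and that keeps the Bellman operator a contraction. We then prove that no estimator can reduce this product by more than a factor polynomial in $n\rho^2$. The bounds give, to first order, the number of samples per state-action needed to estimate optimal values under a state-wise variance guarantee. They also show that, at high accuracy and confidence, not knowing $\sigma$ is free when the two tails are balanced and costs a factor approaching two when they are very unbalanced.

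## 1 Introduction

Guarantees in reinforcement learning often call for far more samples than anyone would collect. Pazis, Parr, and How [16] proposed to reduce this demand by computing Bellman backups with the median of means. Three properties make that estimator a good fit. Its error scales with the standard deviation $\sigma$ of the backed-up values, even if rewards are unbounded. It does not take $\sigma$ as an input. Finally, the resulting operator is a contraction, so value iteration converges. For error $\epsilon$ and failure probability $\delta$ in each direction, their analysis uses

$$\frac{200}{9}\,\frac{\sigma^2}{\epsilon^2}\ln\frac1\delta$$

samples per backup. How far can this number be reduced if all three properties are kept?

The sharpest estimators known to us each give up one of them. Catoni's estimator [2] replaces $\frac{200}{9}$ by $2$ in the limit, but needs $\sigma$. The estimator of Lee and Valiant [10] does not need $\sigma$, but can expand distances in the maximum norm (see Section 7). It also reaches the constant $2$ only as $\delta$ and $\frac1n\ln\frac1\delta$ tend to zero.

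We construct an estimator with all three properties that uses

$$\left\lceil\frac{2\ln(1/\delta)}{\ln(1+\epsilon^2/\sigma^2)}\right\rceil$$

samples, where the ratio $\rho=\epsilon/\sigma$ is chosen by the user. The bound holds for every distribution of finite variance and has no asymptotic terms. At every sample size, the corresponding error is below Catoni's bound for *known* variance.

Our lower bound shows that this is essentially the limit, and it treats the two directions of error separately. The distinction matters in control: overestimating any action is harmful, while underestimation lowers a value only if it affects the best action. We show that when $\sigma$ is unknown, the sample size is governed by the *product* of the two failure probabilities. This differs from the trade-off for known variance, and the difference gives the asymptotic price of not knowing $\sigma$.

Our results concern estimation from a fixed number of independent samples per state-action. We do not prove bounds on the total cost of exploration.

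## 2 Background, notation, and definitions

New terms are set in **bold**. We write $z_+=\max\{z,0\}$. Throughout, $\rho>0$ and $\delta_+,\delta_-\in(0,\frac12)$, and

$$\kappa=\sqrt{1+\rho^2},\qquad \ell=\ln(1+\rho^2),\qquad L_\pm=\ln\frac1{\delta_\pm},\qquad L=L_++L_-.$$

An **estimator** maps $n$ real numbers to one. It may be randomized, and it may depend on $n,\rho,\delta_+,\delta_-$.

**Definition 2.1.** *An estimator $f$ is **accurate** for a distribution with mean $\mu$ and variance $\sigma^2$ if, on $n$ i.i.d. samples,*

$$P(f>\mu+\rho\sigma)\le\delta_+\qquad\text{and}\qquad P(f<\mu-\rho\sigma)\le\delta_-.$$

*We write $\boldsymbol{n^*}$ for the least $n$ at which a single estimator is accurate for all distributions of finite variance. We write $\boldsymbol{n_{\rm known}}$ for the least such $n$ when the estimator is also given $\sigma$.*

**Definition 2.2.** *A **backup rule** is a deterministic estimator that is nondecreasing in each argument and satisfies $f(x_1+c,\dots,x_n+c)=f(x)+c$ for all $c$.*

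The average and the median of means are both backup rules.

We consider **Markov decision processes** (MDPs) with finite state set $S$, finite action set $A$, and discount factor $\gamma\in[0,1)$. A **sample** of the state-action $(s,a)$ is a draw $(R,s')$ of its reward and next state. Rewards have finite variance, and may be unbounded and correlated with $s'$. Let $V^*$ and $Q^*$ be the optimal value functions, and fix a deterministic optimal policy $\pi^*$.

## 3 The weighted Cantelli estimator

The usual proof of Cantelli's inequality rests on the second moment about the point $c=\mu-\sigma/\rho$. At that point

$$E(X-c)^2=\frac{\kappa^2\sigma^2}{\rho^2},\qquad\text{and}\qquad c+\kappa\sqrt{E(X-c)^2}=\mu+\rho\sigma. \tag{1}$$

To stay below $\mu+\rho\sigma$, it is therefore enough to *underestimate* this second moment and then minimize over $c$. The mean of a nonnegative variable can be underestimated reliably however heavy its tail is. For $\delta\in(0,1)$, define the compact convex set of weights

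$$W(\delta)=\Big\{u\in(0,\infty)^n:\ \sum_i u_i\le1,\ \ \prod_i(nu_i)\ge\delta\Big\}.$$

**Lemma 3.1.** *Let $Y_1,\dots,Y_n$ be independent and nonnegative, with $EY_i\le y$ for some $y>0$. With probability at least $1-\delta$, some $u\in W(\delta)$ satisfies $\sum_iu_iY_i\le y$.*

This is the dual form of an inequality of Ming, Shen, and Wang [11]. The appendix includes a proof. Our estimator is

$$M(x)=\inf_{c\in\mathbb R}\ \min_{u\in W(\delta_+)}\left\{c+\kappa\Big(\sum_iu_i\,(x_i-c)_+^2\Big)^{1/2}\right\}. \tag{2}$$

Its design only guards against being too high. The next theorem shows that it is also rarely too low.

**Theorem 3.2.** *If $\delta_+\delta_-\ge(1+\rho^2)^{-n}$, then $M$ is a backup rule, and it is accurate for every distribution of finite variance.*

*Proof.* Take any $u\in W(\delta_+)$ and $v\in W(\delta_-)$. By the inequality of arithmetic and geometric means,

$$B:=\sum_i\sqrt{u_iv_i}\ \ge\ \Big(\prod_i(nu_i)(nv_i)\Big)^{1/(2n)}\ \ge\ (\delta_+\delta_-)^{1/(2n)}\ \ge\ \frac1\kappa.$$

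Let $\bar x=\frac1B\sum_i\sqrt{u_iv_i}\,x_i$, which is a weighted average of the data. The Cauchy–Schwarz inequality and $\sum_iv_i\le1$ give

$$\bar x-c\le\frac1B\sum_i\sqrt{v_i}\,\sqrt{u_i}\,(x_i-c)_+\le\kappa\Big(\sum_iu_i(x_i-c)_+^2\Big)^{1/2}.$$

The same argument applies to $c'-\bar x$ with $u$ and $v$ exchanged. Hence, for all $c$ and $c'$,

$$c'-\kappa\Big(\sum_iv_i(c'-x_i)_+^2\Big)^{1/2}\ \le\ \bar x\ \le\ c+\kappa\Big(\sum_iu_i(x_i-c)_+^2\Big)^{1/2}. \tag{3}$$

*Backup rule.* Inequality (3) gives $M(x)\ge\min_ix_i$, and the choice $c=\max_ix_i$ gives $M(x)\le\max_ix_i$. So $M$ is finite. Every expression inside (2) is nondecreasing in each $x_i$. Shifting $c$ along with the data shows that $M$ commutes with translations.

If $\sigma=0$ then $M=\mu$ almost surely, so assume $\sigma>0$.

*Upper tail.* Set $c=\mu-\sigma/\rho$. Apply Lemma 3.1 to $Y_i=(X_i-c)_+^2$ with $y=\kappa^2\sigma^2/\rho^2$. By (1), $M\le c+\kappa\sqrt y=\mu+\rho\sigma$ with probability at least $1-\delta_+$.

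*Lower tail.* Set $c'=\mu+\sigma/\rho$. Apply Lemma 3.1 to $Y_i=(c'-X_i)_+^2$ with the same $y$. With probability at least $1-\delta_-$, some $v\in W(\delta_-)$ makes the left side of (3) at least $c'-\kappa\sqrt y=\mu-\rho\sigma$. That side does not involve $c$ or $u$. Taking the infimum over them gives $M\ge\mu-\rho\sigma$. □

With equal tails, the theorem says that for every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|M-\mu|\le\sigma\sqrt{(2/\delta)^{2/n}-1}. \tag{4}$$

## 4 Weighted Cantelli backups

---

**Algorithm 1** Value iteration with weighted Cantelli backups

---

1. Inputs: $n$ independent samples $(R_i,s_i')$ of every $(s,a)$, failure probability $\delta$, and tolerance $\epsilon_a$.
2. Set $\delta_+=\frac{\delta}{2|S||A|}$, $\ \delta_-=\frac{\delta}{2|S|}$, and $\kappa=(\delta_+\delta_-)^{-1/(2n)}$.
3. Define $\hat BV(s)=\max_aM\big(R_1+\gamma V(s_1'),\dots,R_n+\gamma V(s_n')\big)$, using the samples of $(s,a)$.
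4. Starting from $V=0$, replace $V$ by $\hat BV$ until $\|\hat BV-V\|_\infty\le\epsilon_a$. Return $V$.

---

Two features deserve comment. First, no bound on variances, rewards, or values is supplied. Second, the failure probabilities in line 2 are unequal, because all $|S||A|$ state-actions must be protected from overestimation and only $|S|$ of them from underestimation.

The estimator is more expensive to compute than the median of means. For fixed $c$, the inner problem in (2) minimizes a linear function over the convex set $W(\delta_+)$. The resulting objective is $\kappa$-Lipschitz in $c$. For $c<\min_ix_i$, the bound $\sum_iu_i\ge\delta_+^{1/n}$ shows that it is at least

$$\min_ix_i+\big(\delta_-^{-1/(2n)}-1\big)\big(\min_ix_i-c\big)\ \ge\ \min_ix_i+\frac{\min_ix_i-c}{3n}.$$

If $D$ is the range of the data, it thus suffices to search $c\in[\min_ix_i-3nD,\ \max_ix_i]$. A grid of $O(n\kappa/\zeta)$ convex programs evaluates $M$ to within $\zeta D$. Our analysis treats $M$ as exact.

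## 5 Analysis

**Lemma 5.1.** *$\hat B$ is a $\gamma$-contraction in the maximum norm. Its fixed point $\hat V$ is within $\frac{\epsilon_a}{1-\gamma}$ of the output of Algorithm 1.*

*Proof.* If $\|V-V'\|_\infty=\eta$, every argument of $M$ changes by at most $\gamma\eta$. Since $M$ is a backup rule, so does its value, and so does the maximum over actions. The second claim follows from $\|V-\hat V\|_\infty\le\epsilon_a+\gamma\|V-\hat V\|_\infty$. □

The next theorem is our main lower bound. It applies to all estimators, whether or not they are backup rules, and it uses only samples in $\{0,1\}$.

**Theorem 5.2.** *If a single estimator on $n$ samples is accurate for every Bernoulli distribution, then*

$$\delta_+\delta_-\ \ge\ \frac{(1+\rho^2)^{-n}}{144\,(2+n\rho^2)^5} \tag{5}$$

*and*

$$n\ \ge\ \frac{L-5\ln(2+L)-5}{\ell}-5. \tag{6}$$

*Proof.* The full proof is in the appendix, and we outline it here. One pair of hard distributions can only force the *sum* of suitably weighted failure probabilities to be large. To control their product we use a continuum of pairs, with means $\sin^2\theta$ and $\sin^2(\theta+\arctan\rho)$. In every pair the means differ by $\rho$ times the sum of the standard deviations, and the Hellinger affinity is $1/\kappa$. Varying $\theta$ shifts the difficulty from one kind of error to the other. We choose the $\theta$ that matches the ratio $\delta_-/\delta_+$. □

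Theorem 3.2 gives $n^*\le\lceil L/\ell\rceil$. Together with (6), this yields

$$n^*=(1+o(1))\,\frac{\ln\frac1{\delta_+}+\ln\frac1{\delta_-}}{\ln(1+\rho^2)}\qquad\text{whenever }L\to\infty\text{ and }L/\ell\to\infty. \tag{7}$$

The ratio $\rho$ need not be small, and there is no condition on how the two tails compare. To first order, requiring a contraction costs nothing.

We now turn to whole MDPs. An estimate of $V^*(s)$ should not be charged for noise in a part of the MDP that $s$ cannot reach.

**Definition 5.3.** *Let $\boldsymbol{\sigma(s,a)}$ be the standard deviation of $R+\gamma V^*(s')$ at $(s,a)$. Let $\boldsymbol{\sigma_+(s)}$ be the maximum of $\sigma(z,a)$ over all actions $a$ and all states $z$ reachable from $s$. Let $\boldsymbol{\sigma_-(s)}$ be the maximum of $\sigma(z,\pi^*(z))$ over states $z$ reachable from $s$ under $\pi^*$. Both maxima include $z=s$.*

**Theorem 5.4.** *Fix $S$, $A$, $\gamma$, $\rho$, and $0<\delta<\frac1{16}$, and let $\Lambda=\ln(|S|^2|A|/\delta^2)$. Consider the guarantee that, with probability at least $1-\delta$,*

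$$-\frac{\rho\,\sigma_-(s)}{1-\gamma}\ \le\ \hat V(s)-V^*(s)\ \le\ \frac{\rho\,\sigma_+(s)}{1-\gamma}\qquad\text{for all }s. \tag{8}$$

1. *If $n\ge(\Lambda+\ln4)/\ell$, the fixed point of $\hat B$ satisfies this guarantee in every MDP.*
2. *If any procedure computes $\hat V$ from $n$ independent samples per state-action and satisfies this guarantee in every MDP with rewards in $\{0,1\}$, then*
$$n\ge\frac{\Lambda-5\ln\Lambda-10}{\ell}-5.$$

*Proof.* See the appendix. □

The procedure in part 2 may pool samples across states and need not use Bellman backups at all. Part 1 implies the simpler guarantee $\|\hat V-V^*\|_\infty\le\rho\max_{s,a}\sigma(s,a)/(1-\gamma)$. For that weaker guarantee, the appendix proves part 2 with $\ln(|S|^2/\delta^2)$ in place of $\Lambda$.

### 5.1 The price of not knowing $\sigma$

When the tails are unequal, the hard pair in Theorem 5.2 has unequal variances, so an estimator that is told $\sigma$ escapes it. The next theorem measures the gain.

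**Theorem 5.5.** *For all $\rho,\delta_+,\delta_-$,*

$$n_{\rm known}\le\left\lceil\frac{(1+\rho^2)\big(\sqrt{L_+}+\sqrt{L_-}\big)^2}{2\rho^2}\right\rceil. \tag{9}$$

*As $\rho,\delta_+,\delta_-\to0$,*

$$\frac{n^*}{n_{\rm known}}=(1+o(1))\,\frac{2(L_++L_-)}{\big(\sqrt{L_+}+\sqrt{L_-}\big)^2}. \tag{10}$$

*Proof.* See the appendix. □

The last fraction equals $1$ exactly when $L_+=L_-$, and tends to $2$ when either exponent dominates. Lee and Valiant's finding that the variance need not be known is therefore specific to balanced tails.

### 5.2 Relation to exploration

The analysis in [16] uses the median of means through a contraction property (their Lemma 9.3) and a deviation bound for a fixed value function (their Lemmas 9.4 and 9.5). Theorem 3.2 supplies both ingredients with fewer samples, and Theorem 5.2 limits any further improvement of such a deviation bound. During exploration, the value function depends on the same samples that are used to back it up. That dependence requires a separate argument, which we do not give. Theorem 5.4 avoids it by applying the deviation bound only to $V^*$.

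## 6 Numerical comparison

The table lists the sample sizes that the three guarantees prescribe for $\delta_+=\delta_-=10^{-6}$. The entries are evaluations of formulas, rounded up.

| $\rho=\epsilon/\sigma$ | Median of means, as analyzed in [16] | Catoni [2], $\sigma$ known | Theorem 3.2, $\sigma$ unknown |
|---|---|---|---|
| 0.1 | 30,702 | 2,791 | 2,777 |
| 0.5 | 1,229 | 139 | 124 |
| 1 | 308 | 56 | 40 |

## 7 Related work

For known variance, Catoni [2] obtains error $\sigma\sqrt{x/(1-x)}$, where $x=\frac2n\ln\frac2\delta<1$. Bound (4) is $\sigma\sqrt{e^x-1}$, which is smaller and holds for all $x$. Catoni also shows that Gaussian data force the leading constant. Van Parys and Zwart [18] derive optimal estimators for heavy-tailed classes by convex analysis. We claim no novelty for the optimal exponent with balanced tails and known variance. The estimator behind (9) is an asymmetric variant of Catoni's.

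Devroye, Lerasle, Lugosi, and Oliveira [4] study what can be achieved without knowing the variance. Minsker [12] approaches the optimal constant with a modified median of means, assuming more than two moments.

The closest work is that of Lee and Valiant [10], who attain error $(1+o(1))\sigma\sqrt{2\ln(1/\delta)/n}$ assuming only a finite, unknown variance. Their estimator is not a backup rule. When its pilot estimate is $0$ and no sample is discarded entirely, it returns

$$\frac1n\left(\sum_i x_i-b\,\frac{\sum_i x_i^3}{\sum_i x_i^2}\right),\qquad b=\tfrac13\ln\tfrac1\delta.$$

Let $b$ be an integer and $n$ be large. Put $b$ samples at $1$ and $b$ at $-1$, all in one group of the pilot median of means, and put the rest at $0$. The derivative in a nonzero coordinate is then $-\frac1{2n}$. The partial derivatives sum to $1$ by translation equivariance, so their absolute values sum to more than $1$.

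Our construction combines several known ingredients. The set $W(\delta)$ comes from Owen's empirical likelihood [14], in a one-sided form related to the index of Honda and Takemura [7]. The functional $\inf_c\{c+\kappa\|(X-c)_+\|_2\}$ is Krokhmal's second-moment risk measure [8], and is dual to a $\chi^2$ ball [5]. The inequality behind Lemma 3.1 was conjectured by Wang and Zhao [19] and studied by Gaffke [6]. Its proof through elementary symmetric polynomials is due to Ming, Shen, and Wang [11]. Our lower bound builds on Le Cam's testing method [9]. Nishiyama [13] showed that two-point distributions minimize the Hellinger distance for given means and variances. To our knowledge, the estimator (2), the product law in Theorems 3.2 and 5.2, and the ratio (10) are new.

In sequential decision making, Bubeck, Cesa-Bianchi, and Lugosi [1] use robust means in bandits, and Cassel and Rosenberg [3] use a quantile of means for optimism. Pananjady and Wainwright [15] show that median-of-means backups are minimax optimal, up to constant factors, for policy evaluation under variance constraints. Zurek and Chen [20] determine the sample complexity of discounted MDPs with bounded rewards up to constant factors. Theorem 5.4 concerns a different, variance-dependent guarantee, and identifies its leading constant.

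## 8 Appendix: Analysis

We first prove Lemma 3.1, then two supporting lemmas, and then the theorems of Section 5.

**Proof of Lemma 3.1.** Rescale so that $y=1$. For $I\subseteq\{1,\dots,n\}$ write $Y_I=\prod_{i\in I}Y_i$. Let $Z_k$ be the average of $Y_I$ over all sets of size $k$, so that $Z_0=1$. Then $Z_{k+1}-Z_k$ is the average of $Y_I(Y_j-1)$ over all $|I|=k$ and $j\notin I$.

Let $g_k$ be the indicator that $Z_0,\dots,Z_k$ are all at most $1/\delta$. It is nonincreasing in each $Y_j$. If $g_k^{(j)}$ denotes its value with $Y_j$ replaced by $1$, it follows that $(Y_j-1)g_k\le(Y_j-1)g_k^{(j)}$. For $j\notin I$, independence gives

$$E\big[Y_I(Y_j-1)g_k\big]\le E[Y_j-1]\;E\big[Y_Ig_k^{(j)}\big]\le0.$$

Hence $Z=1+\sum_{k=0}^{n-1}g_k(Z_{k+1}-Z_k)$ has mean at most $1$. This variable equals the first $Z_k$ that exceeds $1/\delta$ if there is one, and equals $Z_n$ otherwise. By Markov's inequality, $\max_kZ_k\le1/\delta$ with probability at least $1-\delta$. On that event, for all $t\in[0,1]$,

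$$h(t):=\prod_i(1-t+tY_i)=\sum_{k=0}^n\binom nkt^k(1-t)^{n-k}Z_k\le\frac1\delta.$$

Let $t$ maximize $h$ on $[0,1]$. Since $h(t)\ge h(0)=1$, all factors are positive. Set

$$u_i=\frac1{n(1-t+tY_i)},\qquad \Delta=\sum_iu_i(Y_i-1)=\frac{(\ln h)'(t)}{n}.$$

Then $\prod_i(nu_i)=1/h(t)\ge\delta$. Maximality of $t$ gives $t\Delta\ge0$ and $(1-t)\Delta\le0$. Since $\sum_iu_i(1-t+tY_i)=1$, we conclude that

$$\sum_iu_i=1-t\Delta\le1,\qquad\sum_iu_iY_i=1+(1-t)\Delta\le1.\qquad\square$$

**Lemma 8.1.** *Let $K$ be binomial with standard deviation $\tau>0$. Let $d>0$ satisfy $\tau^2(e^d+e^{-d}-2)=n\rho^2$, and put $N=2+n\rho^2$. Then*

$$J:=E\,e^{-d|K-EK|}\ge\frac1{6N^{5/2}}.$$

*Proof.* The hypothesis gives $d\tau\le\sqrt N$ and $e^d\le2+n\rho^2/\tau^2$. Jensen's inequality gives $J\ge e^{-d\tau}$.

Suppose $\tau<1$. Then $e^d\le N/\tau^2$, so $d\tau\le\tau\ln N+2\tau\ln\frac1\tau\le\ln N+1$. Thus $J\ge1/(eN)$, which suffices.

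Suppose $\tau\ge1$. Then $e^d\le N$. Put $b=\max\{2,1/d\}$, so that $e^{-db}\ge N^{-2}$. If $b\ge\tau$, then $J\ge e^{-d\tau}\ge N^{-2}$.

It remains to treat $b<\tau$. We use the Berry–Esseen theorem with constant $\frac12$ [17]. For a standardized sum of $k$ i.i.d. variables with standard deviation $\sigma_0$ and third absolute central moment $m_3$, it bounds the distance of the distribution function from the normal one, $\Phi$, by $m_3/(2\sigma_0^3\sqrt k)$. For Bernoulli summands this is at most $1/(2\tau)$. Since $2\Phi(z)-1\ge\frac23z$ on $[0,1]$ and $b\ge2$,

$$P(|K-EK|\le b)\ge\frac{2b}{3\tau}-\frac1\tau\ge\frac b{6\tau}\ge\frac1{6d\tau}\ge\frac1{6\sqrt N}.$$

Multiplying by $e^{-db}\ge N^{-2}$ completes the proof. □

For $p\in[0,1]$, write $\sigma_p=\sqrt{p(1-p)}$ and let $P_p$ be the law of $n$ independent Bernoulli($p$) samples. Call a pair $p<q$ **separated** if $p+\rho\sigma_p<q-\rho\sigma_q$.

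**Lemma 8.2.** *Suppose that for every separated pair there is a test $T:\{0,1\}^n\to[0,1]$ with $E_pT\le\delta_+$ and $E_q[1-T]\le\delta_-$. Then (5) and (6) hold. If $\delta_+=\delta_-$, only pairs with $q=1-p$ are needed.*

*Proof.* Any pair $p<q$ with $q-p=\rho'(\sigma_p+\sigma_q)$ for some $\rho'>\rho$ is separated, and (5) is continuous in $\rho$. In proving (5) we may therefore assume that tests exist for the pairs with $q-p=\rho(\sigma_p+\sigma_q)$.

*The hard pairs.* Let $\phi=\arctan\rho$. For $0\le\theta\le\frac\pi2-\phi$, set $p=\sin^2\theta$ and $q=\sin^2(\theta+\phi)$. Then

$$q-p=\sin(2\theta+\phi)\sin\phi,\qquad\sigma_p+\sigma_q=\sin(2\theta+\phi)\cos\phi,$$

so each of these pairs has a test. Moreover,

$$\sqrt{pq}+\sqrt{(1-p)(1-q)}=\cos\phi=\frac1\kappa.$$

*The endpoints.* At $\theta=0$, the all-zero sample has probability $1$ under $P_p$ and $\kappa^{-2n}$ under $P_q$. Hence $\delta_-\ge(1-\delta_+)\kappa^{-2n}>\delta_+\kappa^{-2n}$. At the other endpoint, the all-one sample likewise gives $\delta_+>\delta_-\kappa^{-2n}$. Therefore

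$$\lambda:=\tfrac12\ln(\delta_-/\delta_+)\in(-n\ln\kappa,\ n\ln\kappa).$$

*The choice of $\theta$.* For interior $\theta$, put $m=\kappa\sqrt{pq}$, so that $1-m=\kappa\sqrt{(1-p)(1-q)}$. Define

$$g(1)=\tfrac12\ln\frac qp,\qquad g(0)=\tfrac12\ln\frac{1-q}{1-p},\qquad G(x)=\sum_ig(x_i).$$

Then $P_p=\kappa^{-n}e^{-G}P_m$ and $P_q=\kappa^{-n}e^{G}P_m$.

As $\theta\to0$ we have $m=O(\theta)$, $g(1)=O(\ln\frac1\theta)$, and $g(0)\to-\ln\kappa$. So $E_mG\to-n\ln\kappa$. By symmetry, $E_mG\to n\ln\kappa$ at the other endpoint. By continuity we can fix $\theta$ with $E_mG=\lambda$.

If $\delta_+=\delta_-$, we can skip the endpoints and take $\theta=\frac\pi4-\frac\phi2$ directly. Then $q=1-p$ and $E_mG=0=\lambda$.

*The bound.* For the test $T$ of the chosen pair,

$$2\sqrt{\delta_+\delta_-}=e^\lambda\delta_++e^{-\lambda}\delta_-\ \ge\ \kappa^{-n}E_m\big[Te^{\lambda-G}+(1-T)e^{G-\lambda}\big]\ \ge\ \kappa^{-n}E_me^{-|G-\lambda|}.$$

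Here $G-\lambda=d(K-nm)$, where $K=\sum_ix_i$ and $d=g(1)-g(0)>0$. For a single sample, $E_me^g=E_me^{-g}=\kappa$. Multiplying these two identities gives

$$1+m(1-m)(e^d+e^{-d}-2)=1+\rho^2.$$

Lemma 8.1 thus applies with $\tau^2=nm(1-m)$. It gives $2\sqrt{\delta_+\delta_-}\ge\kappa^{-n}/(6N^{5/2})$, and squaring yields (5).

Inequality (6) is immediate if $n\ell>L$. Otherwise, $\rho^2\le(1+\rho^2)\ell$ gives $2+n\rho^2\le(2+L)(1+\rho^2)$. Taking logarithms in (5),

$$L\le n\ell+\ln144+5\ln(2+L)+5\ell.$$

Since $\ln144<5$, this proves (6). □

**Proof of Theorem 5.2.** For a separated pair, compare the estimate with a threshold strictly between $p+\rho\sigma_p$ and $q-\rho\sigma_q$. Let $T(x)$ be the probability that the estimate exceeds the threshold on data $x$. Accuracy gives $E_pT\le\delta_+$ and $E_q[1-T]\le\delta_-$. Now apply Lemma 8.2. □

**Proof of Theorem 5.4.** *Part 1.* The assumption on $n$ implies that the $\kappa$ chosen in Algorithm 1 is at most $\sqrt{1+\rho^2}$. Let $M^*(s,a)$ be the value of $M$ on the targets $R_i+\gamma V^*(s_i')$ of $(s,a)$. These targets are i.i.d. with mean $Q^*(s,a)$. By Theorem 3.2 and a union bound, with probability at least $1-|S||A|\delta_+-|S|\delta_-=1-\delta$,

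$$M^*(z,a)\le Q^*(z,a)+\rho\sigma(z,a),\qquad M^*(z,\pi^*(z))\ge V^*(z)-\rho\sigma(z,\pi^*(z))$$

for all $z$ and $a$. Almost surely, every sampled transition has positive probability.

Fix $s$, and let $\eta$ be the maximum of $\hat V-V^*$ over the states reachable from $s$. For each such state $z$, the sampled successors are also reachable from $s$. Since $M$ is a backup rule,

$$\hat V(z)\le\max_aM^*(z,a)+\gamma\eta\le V^*(z)+\rho\sigma_+(s)+\gamma\eta.$$

Thus $\eta\le\rho\sigma_+(s)/(1-\gamma)$.

Next, let $\eta'$ be the maximum of $V^*-\hat V$ over the states reachable from $s$ under $\pi^*$. For each such $z$,

$$\hat V(z)\ge M^*(z,\pi^*(z))-\gamma\eta'\ge V^*(z)-\rho\sigma_-(s)-\gamma\eta'.$$

Thus $\eta'\le\rho\sigma_-(s)/(1-\gamma)$, which proves (8).

*Part 2.* Fix a separated pair $p<q$, and let every action be a self-loop. Give each state an independent, uniformly random label in $\{0,1\}$.

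- With label $0$, all actions have Bernoulli($p$) rewards. Then $(1-\gamma)V^*(s)=p$ and $\sigma_+(s)=\sigma_p$.
- With label $1$, one uniformly random action has Bernoulli($q$) rewards and the others have Bernoulli($p$) rewards. Then $(1-\gamma)V^*(s)=q$ and $\sigma_-(s)=\sigma_q$.

Whenever (8) holds, thresholding $\hat V$ recovers every label.

Let $\nu_0$ and $\nu_1$ be the laws of the data at one state under the two labels, and let $\omega=\sum_x\min\{\nu_0(x),\nu_1(x)\}$. The states are independent, so the best probability of recovering all labels is $(1-\omega/2)^{|S|}$. This is at least $1-\delta$, and so

$$\omega\le\frac{2}{|S|}\ln\frac1{1-\delta}\le\frac{4\delta}{|S|}<\frac14.$$

We now extract a test for a single action. Let $F=\{x\in\{0,1\}^n:P_q(x)>|A|\,P_p(x)\}$, and let $x^a$ denote the rewards observed for action $a$.

If some $x^a$ lies in $F$, then $\nu_1\ge\nu_0$ on that data. Hence $\omega\ge1-(1-P_p(F))^{|A|}$, which gives

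$$P_p(F)\le\frac{2\omega}{|A|}\le\frac{8\delta}{|S||A|}.$$

For the other error, write $\omega=E_{\nu_1}\min\{1,\nu_0/\nu_1\}$. By symmetry we may condition on the first action being the Bernoulli($q$) one. If $x^1\notin F$, then almost surely

$$\frac{\nu_1}{\nu_0}\le1+\frac1{|A|}\sum_{a\ge2}\frac{P_q(x^a)}{P_p(x^a)}.$$

The right side is independent of $x^1$, is at least $1$, and has mean at most $2$. By Jensen's inequality, $\omega\ge\frac12P_q(F^c)$. Hence $P_q(F^c)\le8\delta/|S|$.

Every separated pair thus has a test with errors at most $\frac{8\delta}{|S||A|}$ and $\frac{8\delta}{|S|}$, both below $\frac12$. Lemma 8.2 gives (6) with $L=\Lambda-\ln64$, which implies part 2.

Finally, consider the weaker maximum-norm guarantee. When $q=1-p$, all the standard deviations in these MDPs are equal, so that guarantee coincides with (8). Bound both errors by $8\delta/|S|$ and use the last sentence of Lemma 8.2. This gives part 2 with $\ln(|S|^2/\delta^2)$ in place of $\Lambda$. □

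**Proof of Theorem 5.5.** The case $\sigma=0$ is trivial, so rescale to $\sigma=1$. Let $\alpha=\sqrt{L_+}/(\sqrt{L_+}+\sqrt{L_-})$ and $\beta=1-\alpha$, and define

$$f_+(x)=1+\alpha x+\tfrac{\alpha(1+\alpha)}6x^2,\qquad f_-(x)=1-\beta x+\tfrac{\beta(1+\beta)}6x^2.$$

Both quadratics have negative discriminant, so both are positive. Direct expansion gives

$$\frac{d}{dx}\left(\frac{\ln f_+(x)}\alpha+\frac{\ln f_-(x)}\beta\right)=\frac{(1+\alpha)(1+\beta)\,x^3}{18f_+(x)f_-(x)}.$$

The function in parentheses vanishes at $0$, and is therefore nonnegative everywhere.

Let $x_0=-3/(1+\alpha)$ be the minimizer of $f_+$, and set $\psi(x)=\frac1\alpha\ln f_+(\max\{x,x_0\})$. Then $\psi$ is nondecreasing. Since $f_-$ is decreasing on the negative axis, we have for all $x$

$$e^{\alpha\psi(x)}\le f_+(x),\qquad e^{-\beta\psi(x)}\le f_-(x).$$

Put $h=\rho^2/\kappa^2$, $\ t=2\rho/\kappa^2$, and $c=L_+/\alpha-\frac23n(1+\beta)h$. Define

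$$\Psi(z)=\sum_i\psi\big(t(X_i-z)\big),\qquad\hat\mu=\sup\{z:\Psi(z)\ge c\}.$$

Computing the first two moments gives

$$Ef_+\big(t(X-\mu-\rho)\big)=1-\tfrac23\alpha(1+\beta)h,\qquad Ef_-\big(t(X-\mu+\rho)\big)=1-\tfrac23\beta(1+\alpha)h.$$

Since $\Psi$ is nonincreasing, Markov's inequality yields

$$P(\hat\mu>\mu+\rho)\le P\big(\Psi(\mu+\rho)\ge c\big)\le e^{-\alpha c-\frac23n\alpha(1+\beta)h}=\delta_+,$$

$$P(\hat\mu<\mu-\rho)\le P\big(\Psi(\mu-\rho)<c\big)\le e^{\beta c-\frac23n\beta(1+\alpha)h}=e^{\beta(L_+/\alpha-2nh)}.$$

The last expression is at most $\delta_-$ once $2nh\ge L_+/\alpha+L_-/\beta=(\sqrt{L_+}+\sqrt{L_-})^2$.

The estimate is finite. The set defining it is nonempty because $\Psi(z)\to\infty$ as $z\to-\infty$. It is unbounded above only if $c\le n\psi(x_0)$, which would make $\hat\mu=\infty$ on every sample and contradict the first tail bound. This proves (9).

Conversely, for every $\rho'>\rho$, an accurate estimator distinguishes $\mathcal N(-\rho',1)$ from $\mathcal N(\rho',1)$ with errors at most $\delta_+$ and $\delta_-$. The Neyman–Pearson lemma then gives

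$$2\rho\sqrt{n_{\rm known}}\ge\Phi^{-1}(1-\delta_+)+\Phi^{-1}(1-\delta_-).$$

As $\delta_\pm\to0$ we have $\Phi^{-1}(1-\delta_\pm)\sim\sqrt{2L_\pm}$. With (9), this shows that $n_{\rm known}\sim(\sqrt{L_+}+\sqrt{L_-})^2/(2\rho^2)$ as $\rho,\delta_+,\delta_-\to0$. In the same limit, (7) gives $n^*\sim(L_++L_-)/\rho^2$. Dividing proves (10). □
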